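\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf On stabilization of systems with drift by oscillating feedback: a short proof by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns two local stabilization results of Zuyev and Grushkovskaya for control-affine systems with sampled oscillating feedback. In both, the drift vanishes at the origin and enters the rank condition, through brackets of length two or three, respectively. We replace the Chen--Fliess expansion by a change of variables that, owing to a reflection symmetry, is the identity at all sampling instants. The first result is obtained in full. The second, which assumes that certain brackets vanish at the origin, is obtained for all systems covered by the original statement, with an explicit choice of the frequencies. A polynomial example shows that it is false for arbitrary distinct frequencies. In both results the convergence is exponential, on a ball independent of the small sampling period.
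\end{abstract}

\section{INTRODUCTION}

Oscillating inputs move a control system along Lie brackets of its vector fields, and can therefore stabilize equilibria with uncontrollable linearization. Zuyev and Grushkovskaya~\cite{ZG19} constructed explicit feedback laws of this kind for systems
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subseteq\mathbb R^n,\quad 0\in D,
\end{equation}
whose rank condition contains the brackets $[f_l,f_0]$ or $[f_{l_1},[f_{l_2},f_0]]$. Their Propositions~1 and~2 assert that the sampled solutions starting in a fixed ball tend to zero for all small sampling periods $\varepsilon$.

The argument outlined in~\cite{ZG19} follows~\cite{Z16}. It computes the Chen--Fliess expansion term by term and defers the remainder estimates to an extended version. We are not aware of a complete published proof. Among the later works, \cite{GZ19} leaves the drift out of the rank condition, and \cite{GHZ26} treats driftless systems. The difficulty is that the inputs have amplitude of order $1/\varepsilon$. The terms generated by the oscillations alone thus carry no factor $\varepsilon$, at any order of the series, while the expected decrease of $\|x\|$ over a period is only of order $\varepsilon\|x\|$.

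We remove all these terms at once. The flow generated by the oscillations retraces its path, so it is exactly the identity after one period. In coordinates moving with this flow, the whole right-hand side is proportional to $\varepsilon$, and one lemma based on Gr\"onwall's inequality handles both feedback laws.

The ingredients are classical. The change of variables is the variation of constants formula~\cite{AG79}. It was applied to large oscillating inputs in~\cite{B02,MCB03}, and in~\cite{SD20}, where the fast flow is periodic because the control vector fields commute. Closing the trajectories of noncommuting fields by a reflection of time is the idea of Coron's return method~\cite{C92}. The final iteration over sampling intervals is the same as in~\cite{Z16}. What we add is the observation that the controls of~\cite{ZG19} have this symmetry (in the second case, for suitable frequencies), and an error estimate that is uniform in $\varepsilon$.

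The proofs are given in Section~2. Proposition~\ref{p1} contains \cite[Proposition~1]{ZG19}. Proposition~\ref{p2} gives the conclusion of \cite[Proposition~2]{ZG19} without any additional assumption on the system, but it restricts the frequencies when there are at least two of them. Some restriction is unavoidable: in Section~3 we show that the original statement is false if it is read as covering every choice of distinct frequencies.

\subsection{Notation and an auxiliary result}

We write $\|\cdot\|$ for the Euclidean and the induced matrix norm, $B_\delta$ for the open ball of radius $\delta$ about $0$, and $[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$. As in~\cite{ZG19}, the state is measured at the instants $t_j=j\varepsilon$ only.

\begin{definition}
A $\pi_\varepsilon$-solution of~\eqref{sys} with a feedback $u(t,x)$ is an absolutely continuous curve $x:[0,\infty)\to D$ that satisfies~\eqref{sys} with the input $u(t,x(t_j))$ on each interval $[t_j,t_{j+1})$.
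\end{definition}

Let $g_p\in C^3(D;\mathbb R^n)$ be finitely many vector fields on the domain $D$, and let $v_p\in C^1(\mathbb R)$ be $1$-periodic. Denote by $\Phi_s$, $\Phi_0={\rm id}$, the flow of
$$
X_s=\sum_p v_p'(s)g_p,
$$
considered on an open set where it exists for all $s\in[0,1]$. Let $J_s$ be its Jacobian matrix. The pull-back of a vector field $h$ is $\Phi_s^*h(y)=J_s(y)^{-1}h(\Phi_s(y))$.

\begin{lemma}\label{flow}
Let $h\in C^1(D;\mathbb R^n)$.
\begin{itemize}
\item[(a)] If $y'=\Phi_s^*h(y)$, then $z(s)=\Phi_s(y(s))$ satisfies $z'=X_s(z)+h(z)$.
\item[(b)] $\Phi_s^*h=h+\sum_q\int_0^s v_q'(\tau)\,\Phi_\tau^*[g_q,h]\,d\tau$.
\item[(c)] If there is a $c\in[0,1]$ such that $v_p(c-s)\equiv v_p(s)$ for all $p$, then $\Phi_1={\rm id}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the chain rule. The variational equation gives $(J_s^{-1})'=-J_s^{-1}\frac{\partial X_s}{\partial x}(\Phi_s)$. Hence $\frac{d}{ds}\Phi_s^*h=\Phi_s^*[X_s,h]$, which is (b).

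In (c) we have $X_{c-s}=-X_s$. Thus $\Phi_s(y)$ and $\Phi_{c-s}(y)$ solve the same equation on $[0,c]$ and agree at $s=c/2$. By uniqueness, $\Phi_c=\Phi_0$. Periodicity allows us to repeat this on $[c,1]$ with the reflection $s\mapsto c+1-s$, so $\Phi_1=\Phi_c$.
\end{proof}

\section{Main results}

We first recall the two designs of~\cite{ZG19}, which we number by $\nu=1,2$. Let $S_1\subseteq\{1,\dots,m\}$, and let $P$ be a further index set with $|S_1|+|P|=n$.

\smallskip
1) For $\nu=1$, take $P=S_{10}\subseteq\{1,\dots,m\}$. The matrix $\mathcal F_1$ has the columns $f_i$, $i\in S_1$, and $[f_p,f_0]$, $p\in P$. It is assumed to be invertible, with
\begin{equation}\label{rank1}
\|\mathcal F_1^{-1}(x)\|\le\alpha,\qquad x\in D.
\end{equation}

2) For $\nu=2$, take $P=S_{20}\subseteq\{1,\dots,m\}^2$. The matrix $\mathcal F_2$ has the columns $f_i$, $i\in S_1$, and
$$
F_p=[f_{p_1},[f_{p_2},f_0]]+[f_{p_2},[f_{p_1},f_0]],\qquad p=(p_1,p_2)\in P.
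$$
It is assumed to be invertible, with
\begin{equation}\label{rank2}
\|\mathcal F_2^{-1}(x)\|\le\alpha,\qquad x\in D.
\end{equation}

For a gain $\gamma>0$ and the potential $\frac12\|x\|^2$ used in~\cite{ZG19}, the coefficients of the feedback are
\begin{equation}\label{coef}
a(x)=\big((\hat a_i)_{i\in S_1},\,(a_p)_{p\in P}\big)^\top=-\mathcal F_\nu^{-1}(x)\big(\gamma x+f_0(x)\big).
\end{equation}
Put $\hat a_k=0$ for $k\notin S_1$. With positive integer frequencies $\kappa_p$ and the Kronecker symbol $\delta_{kl}$, the controls for $\nu=1$ and $\nu=2$ are, respectively,
\begin{align}
u_k&=\hat a_k+\frac{2\pi}{\varepsilon}\sum_{p\in P}\delta_{kp}\,\kappa_pa_p\sin\frac{2\pi\kappa_pt}{\varepsilon},\label{u1}\\
u_k&=\hat a_k+\frac{4\pi}{\varepsilon}\sum_{p\in P}\big(\delta_{kp_1}+\delta_{kp_2}\operatorname{sign}a_p\big)\kappa_p\sqrt{|a_p|}\cos\frac{2\pi\kappa_pt}{\varepsilon}.\label{u2}
\end{align}
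In both cases we assume
\begin{equation}\tag{A1}
f_0,\dots,f_m\in C^3(D;\mathbb R^n),\qquad f_0(0)=0.
\end{equation}
For $\nu=2$ we also assume that, for every $p\in P$,
\begin{equation}\tag{A2}
\begin{gathered}
{}[f_0,[f_0,f_{p_1}]](0)=[f_0,[f_0,f_{p_2}]](0)=0,\\
{}[f_{p_1},[f_{p_1},f_0]](0)+[f_{p_2},[f_{p_2},f_0]](0)=0.
\end{gathered}
\end{equation}
These assumptions follow from those of~\cite{ZG19}. For $\nu=2$, that paper also requires $C^4$ smoothness and a condition on $[f_0,[f_{p_1},f_{p_2}]]$, which we do not need. Set $A=\frac{\partial f_0}{\partial x}(0)$. Since $f_0(0)=0$,
\begin{equation}\label{lin}
[h,f_0](0)=Ah(0),\qquad [f_0,[f_0,h]](0)=A^2h(0)
\end{equation}
for every $C^2$ vector field $h$.

\subsection{Motion over one sampling period}

Let $x(0)=\xi$ and freeze $a=a(\xi)$. Under either control, $z(s)=x(\varepsilon s)$ satisfies
\begin{equation}\label{fast}
z'=\sum_{p\in P}v_p'(s)g_p(z)+\varepsilon\Big(f_0+\sum_{i\in S_1}\hat a_if_i\Big)(z),\qquad 0\le s\le1,
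\end{equation}
where
$$
\begin{array}{lll}
\nu=1:&v_p=a_p(1-\cos2\pi\kappa_ps),&g_p=f_p;\\[3pt]
\nu=2:&v_p=2\sqrt{|a_p|}\,\sin2\pi\kappa_ps,&g_p=f_{p_1}+(\operatorname{sign}a_p)f_{p_2}.
\end{array}
$$
Write $r=\|\xi\|\le1$ and $\rho=r^{1/\nu}$. For small $r$,
$$
\rho^2\le r\le\rho,\qquad a=O(r),\qquad v_p,\,v_p'=O(\rho).
$$
Here and below, the constants in $O(\cdot)$ may depend on the system, the gain and the frequencies, but \emph{not} on $\xi$, $s\in[0,1]$ or $\varepsilon\in(0,1]$. Note that the $g_p$ range over a finite set of vector fields as $\xi$ varies. Define $w_{pq}(s)=\int_0^sv_pv_q'\,d\tau=O(\rho^2)$ and
$$
b(s,\cdot)=\sum_{i\in S_1}\hat a_if_i+\sum_{p\in P}v_p(s)[g_p,f_0]+\sum_{p,q\in P}w_{pq}(s)[g_p,[g_q,f_0]].
$$

\begin{lemma}\label{step}
Under the above assumptions, there is an $r_0>0$ with the following property. For $r\le r_0$ and $\varepsilon\in(0,1]$, the solution exists on $[0,\varepsilon]$, satisfies $x(t)=O(\rho)$ there, and $x(\varepsilon)=\Phi_1(y^1)$, where
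\begin{equation}\label{onestep}
y^1=\xi+\varepsilon\Big(f_0(\xi)+\int_0^1b(s,\xi)\,ds\Big)+O\big(\varepsilon r(\rho+\varepsilon)\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $R>0$ with $\overline{B_{2R}}\subset D$. On this ball, $X_s$ and its Jacobian are $O(\rho)$. So, for small $r$, the flow $\Phi_s$ maps $B_R$ into $B_{2R}$, with $\Phi_s(y)=y+O(\rho)$ and $J_s^{-1}=O(1)$. Apply Lemma~\ref{flow}(b) once to each $f_i$ and three times to $f_0$. As $v_p(0)=0$, we get on $B_R$
\begin{align*}
\Phi_s^*f_i&=f_i+O(\rho),\\
\Phi_s^*f_0&=f_0+\sum_pv_p[g_p,f_0]+\sum_{p,q}w_{pq}[g_p,[g_q,f_0]]+O(\rho^3).
\end{align*}
By Lemma~\ref{flow}(a), the solution of~\eqref{fast} is $z=\Phi_s(y)$, where $y(0)=\xi$ and
\begin{equation}\label{slow}
y'=\varepsilon\,\Phi_s^*\Big(f_0+\sum_i\hat a_if_i\Big)(y)=\varepsilon\big(f_0(y)+b(s,y)+O(r\rho)\big).
\end{equation}
The right-hand side is $O(\varepsilon(\|y\|+\rho))$, so Gr\"onwall's inequality gives $y=O(\rho)$. For small $r$, therefore, $y$ stays in $B_{R/2}$ and exists on $[0,1]$. Moreover, $z=O(\rho)$ and $y'=O(\varepsilon\rho)$.

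It remains to replace $y$ by $\xi$ on the right of~\eqref{slow}. Since $\partial b/\partial y=O(\rho)$ and $y-\xi=O(\varepsilon\rho)$,
\begin{equation}\label{freeze}
b(s,y)=b(s,\xi)+O(\varepsilon r).
\end{equation}
To treat $f_0(y)$, observe that $Ab(s,\xi)=O(r)$. For $\nu=1$ this holds because $b=O(r)$. For $\nu=2$, \eqref{lin} gives $Ab(s,\xi)=\sum_pv_pA^2g_p(0)+O(r)$, and $A^2g_p(0)=0$ by (A2). Hence \eqref{slow} and \eqref{freeze} imply
$$
\frac{d}{ds}f_0(y)=\big(A+O(\rho)\big)y'=\varepsilon Af_0(y)+O(\varepsilon r).
$$
As $f_0(\xi)=O(r)$, Gr\"onwall's inequality gives $f_0(y)=O(r)$. The derivative above is then $O(\varepsilon r)$, so $f_0(y)=f_0(\xi)+O(\varepsilon r)$. Inserting this and~\eqref{freeze} into~\eqref{slow} and integrating, we obtain~\eqref{onestep} for $y^1=y(1)$.
\end{proof}

\subsection{Stabilization under condition~\eqref{rank1}}

In the first case the gain is arbitrary, and the frequencies need not even be distinct.

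\begin{proposition}\label{p1}
Assume \eqref{rank1} and {\rm(A1)}. Let $\kappa_p$ be positive integers, and let $0<\lambda<\gamma$. Then there are $\delta,\bar\varepsilon,C>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$ and $x^0\in B_\delta$, the $\pi_\varepsilon$-solution of \eqref{sys}, \eqref{coef}, \eqref{u1} starting at $x^0$ exists on $[0,\infty)$ and satisfies
$$
\|x(t)\|\le C\|x^0\|e^{-\lambda t}.
$$
\end{proposition}

\begin{proof}
We have $v_p(1-s)=v_p(s)$, so $\Phi_1={\rm id}$ by Lemma~\ref{flow}(c). Since $\int_0^1v_p\,ds=a_p$ and $w_{pq}=O(r^2)$,
$$
f_0(\xi)+\int_0^1b(s,\xi)\,ds=f_0(\xi)+\mathcal F_1(\xi)a+O(r^2)=-\gamma\xi+O(r^2).
$$
For $\varepsilon\le\min\{1,1/\gamma\}$, Lemma~\ref{step} now yields a constant $K$ such that
\begin{equation}\label{contr}
\|x(\varepsilon)\|\le\big(1-\varepsilon\lambda_*+K\varepsilon(\rho+\varepsilon)\big)r,
\end{equation}
with $\lambda_*=\gamma$. Choose $\delta\le r_0$ and $\bar\varepsilon\le\min\{1,1/\gamma\}$ so that $K(\delta^{1/\nu}+\bar\varepsilon)\le\lambda_*-\lambda$. Then $\|x(\varepsilon)\|\le e^{-\lambda\varepsilon}\|\xi\|$ for all $\xi\in B_\delta$ and $\varepsilon\le\bar\varepsilon$. The feedback is $\varepsilon$-periodic in $t$, so by induction the solution exists on every sampling interval and $\|x(t_j)\|\le e^{-\lambda t_j}\|x^0\|$. For $t\in[t_j,t_{j+1}]$ we have $t_j\ge t-1$, and Lemma~\ref{step} gives $\|x(t)\|\le C(\|x^0\|e^{-\lambda t})^{1/\nu}$.
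\end{proof}

\subsection{Stabilization under condition~\eqref{rank2}}

Now let the $\kappa_p$ be pairwise distinct. Order $P$ in any way, and put
$$
\theta_{pq}=\frac{\kappa_p\kappa_q}{\kappa_p^2-\kappa_q^2}\quad(p\ne q),\qquad
\beta=4\sum_{p<q}|\theta_{pq}|\sum_{i,j=1}^2\big\|[f_0,[f_{p_i},f_{q_j}]](0)\big\|.
$$
We select the frequencies by two rules:
\begin{itemize}
\item[(K1)] all $\kappa_p$ are odd multiples of the same number $2^\ell$, $\ell\in\{0,1,2,\dots\}$;
\item[(K2)] $\alpha\beta<1$.
\end{itemize}
\emph{These rules can be met for every system.} Indeed, the frequencies $1,N,N^2,\dots$ with odd $N\ge3$ satisfy (K1) and $|\theta_{pq}|\le N/(N^2-1)$, so (K2) holds for large $N$. If $|P|=1$, both rules hold for any frequency. Under (K2), the number
$$
\lambda_*=\gamma-\alpha\beta(\gamma+\|A\|)
$$
is positive for all large $\gamma$, and for all $\gamma>0$ if $\beta=0$.

\begin{proposition}\label{p2}
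Assume \eqref{rank2}, {\rm(A1)} and {\rm(A2)}. Choose distinct frequencies satisfying {\rm(K1)} and {\rm(K2)}, a gain $\gamma$ with $\lambda_*>0$, and $\lambda\in(0,\lambda_*)$. Then there are $\delta,\bar\varepsilon,C>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon]$ and $x^0\in B_\delta$, the $\pi_\varepsilon$-solution of \eqref{sys}, \eqref{coef}, \eqref{u2} starting at $x^0$ exists on $[0,\infty)$ and satisfies
$$
\|x(t)\|\le C\sqrt{\|x^0\|}\,e^{-\lambda t/2}.
$$
If {\rm(K1)} is omitted, the same holds with $B_{\delta\varepsilon^2}$ in place of $B_\delta$.
\end{proposition}

\begin{proof}
The mean values over $[0,1]$ of $v_p$, $w_{pp}$ and $w_{pq}$, $p\ne q$, are $0$, $|a_p|$ and $4\theta_{pq}\sqrt{|a_pa_q|}$ (see the Appendix). By the second line of (A2),
$$
|a_p|\,[g_p,[g_p,f_0]](\xi)=a_pF_p(\xi)+O(r^2).
$$
Using $\theta_{qp}=-\theta_{pq}$ and the Jacobi identity for the terms with $p\neq q$, we obtain
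\begin{gather*}
\int_0^1b(s,\xi)\,ds=\mathcal F_2(\xi)a+E+O(r^2),\\
E=4\sum_{p<q}\theta_{pq}\sqrt{|a_pa_q|}\;[[g_p,g_q],f_0](0).
\end{gather*}
Here $\|E\|\le\beta\|a\|\le\alpha\beta(\gamma+\|A\|)r+O(r^2)$. By \eqref{coef} and \eqref{onestep}, $\|y^1\|$ is therefore bounded by the right-hand side of~\eqref{contr}, with the present $\lambda_*$ and a suitable $K$, whenever $\varepsilon\le\min\{1,1/\gamma\}$.

Under (K1), $v_p(c-s)=v_p(s)$ for $c=2^{-\ell-1}$. Hence $\Phi_1={\rm id}$ and $x(\varepsilon)=y^1$. Thus~\eqref{contr} holds, and the iteration that follows it, now with $\nu=2$, proves the first assertion.

Without (K1), we still have, for $y\in B_R$,
$$
g_q(\Phi_s(y))=g_q(y)+\sum_pv_p(s)\frac{\partial g_q}{\partial x}(y)g_p(y)+O(\rho^2).
$$
Multiply by $v_q'$, sum over $q$ and integrate over $[0,1]$. Since $v_q(1)=w_{pq}(1)=0$, this gives $\Phi_1(y)=y+O(r^{3/2})$. If $r<\delta\varepsilon^2$, the resulting extra term in~\eqref{contr} is $O(\sqrt\delta\,\varepsilon r)$. For small $\delta$ the same iteration thus applies in $B_{\delta\varepsilon^2}$.
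\end{proof}

\section{EXAMPLES}

\subsection{A rigid body with two torques}

For Euler's equations
$$
\dot x_1=\alpha_1x_2x_3+u_1,\qquad \dot x_2=\alpha_2x_1x_3+u_2,\qquad \dot x_3=\alpha_3x_1x_2
$$
with $\alpha_3\ne0$, take $S_1=\{1,2\}$ and $P=\{(1,2)\}$. Then $\mathcal F_2={\rm diag}(1,1,2\alpha_3)$, $A=0$, $\beta=0$, and $[f_k,[f_k,f_0]]\equiv0$ for $k=1,2$. Proposition~\ref{p2} applies with any frequency and any $\gamma>\lambda>0$. For small $\varepsilon$ and small initial data, this proves the exponential convergence stated in \cite[Section~3.1]{ZG19}.

\subsection{Failure of stabilization for arbitrary frequencies}

The frequencies in~\cite{ZG19} are only required to be distinct and free of resonances of order two. The latter means $\kappa_p\ne\pm\kappa_q$, which is automatic for distinct positive integers. We show that this does not suffice, and that neither (K1) nor (K2) can be dropped from the first assertion of Proposition~\ref{p2}.

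For a constant $\sigma$ and a polynomial $Q$, consider on $D=B_1\subset\mathbb R^7$ the system
\begin{equation}\label{ex}
\begin{aligned}
\dot x_k&=u_k\quad(k=1,\dots,4),&\qquad\dot x_6&=x_1x_2+\sigma x_5+Q(x_1,x_3)u_3,\\
\dot x_5&=u_5+x_1u_3,&\dot x_7&=x_3x_4+\sigma x_5+Q(x_1,x_3)u_3.
\end{aligned}
\end{equation}
Take $S_1=\{1,\dots,5\}$ and $P=\{p,q\}$, where $p=(1,2)$ and $q=(3,4)$. In the standard basis $e_1,\dots,e_7$, the brackets $[f_k,f_0]$, $k=1,\dots,5$, are
$$
x_2e_6,\quad x_1e_6,\quad x_4e_7+\sigma x_1(e_6+e_7),\quad x_3e_7,\quad\sigma(e_6+e_7).
$$
It follows that $[f_0,[f_0,f_k]]$ and $[f_k,[f_k,f_0]]$ vanish identically, as do $[f_1,f_2]$ and $[f_3,f_4]$. Both summands of $F_p$ equal $e_6$, and both summands of $F_q$ equal $e_7$. So $\mathcal F_2$ is triangular with constant nonzero diagonal, and its inverse is bounded on $D$. All hypotheses of \cite[Proposition~2]{ZG19} hold, including those we have not used.

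Fix any $\gamma,\varepsilon>0$ and start at $\xi=(2\eta/\gamma)(e_6+e_7)$ with small $\eta>0$. Then $\hat a_i=0$ and $a_p=a_q=-\eta$. On the first period,
$$
x_1=-x_2=v_p,\qquad x_3=-x_4=v_q,\qquad x_5=w_{pq}
$$
at $s=t/\varepsilon$. These five coordinates return to zero at $t=\varepsilon$, while $x_6$ and $x_7$ both change by
$$
\Delta=-2\varepsilon\eta+4\varepsilon\eta\sigma\theta_{pq}+\int_0^1Q(v_p,v_q)v_q'\,ds.
$$
If $\Delta=0$, the $\pi_\varepsilon$-solution is periodic and does not tend to zero.

\smallskip
\emph{The role of (K2).} For any distinct $\kappa_p,\kappa_q$, for instance $1$ and $3$, take $Q=0$ and $\sigma=1/(2\theta_{pq})$. Then $\Delta=0$ for all $\eta$. Whatever $\gamma$ and $\varepsilon$ are, there are nonzero periodic solutions arbitrarily close to the origin.

\smallskip
\emph{The role of (K1).} Take $\sigma=0$, so that $A=0$ and $\beta=0$. If two frequencies violate (K1), we can assign them so that $\kappa_p=dn_1$ and $\kappa_q=dn_2$, where $d$ is their greatest common divisor, $n_1$ is odd and $n_2$ is even. The only frequency common to the trigonometric polynomials $v_p^{n_2}$ and $(v_q^{n_1})'$ is $dn_1n_2$, and in both it appears as a nonzero multiple of the cosine. The integral of their product is therefore a nonzero constant times $\eta^{M/2}$, where $M=n_1+n_2\ge3$. Choosing for $Q$ a suitable constant multiple of $x_1^{n_2}x_3^{n_1-1}$, we get
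$$
\Delta=2\big(\eta^{M/2}-\varepsilon\eta\big).
$$
This vanishes at $\eta=\varepsilon^{2/(M-2)}$, which tends to zero with $\varepsilon$. Hence, for any gain, no ball is attracted to the origin for all small $\varepsilon$. For the frequencies $1$ and $2$ we have $\eta=\varepsilon^2$, so the order $\varepsilon^2$ in the last assertion of Proposition~\ref{p2} cannot be improved in general.

\begin{thebibliography}{9}

\bibitem{ZG19} A.~Zuyev and V.~Grushkovskaya, ``On stabilization of nonlinear systems with drift by time-varying feedback laws,'' arXiv:1904.10219, 2019.

\bibitem{Z16} A.~Zuyev, ``Exponential stabilization of nonholonomic systems by means of oscillating controls,'' \emph{SIAM J. Control Optim.}, vol.~54, pp.~1678--1696, 2016.

\bibitem{GZ19} V.~Grushkovskaya and A.~Zuyev, ``On exponential stabilization of nonholonomic systems with time-varying drift,'' arXiv:1907.05694, 2019.

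\bibitem{GHZ26} V.~Grushkovskaya, M.~Hrani\v{c}kov\'a, and A.~Zuyev, ``Hyperexponential stabilization of nonholonomic systems by oscillating controls,'' arXiv:2611.15324, 2026.

\bibitem{AG79} A.~A.~Agrachev and R.~V.~Gamkrelidze, ``The exponential representation of flows and the chronological calculus,'' \emph{Math. USSR-Sb.}, vol.~35, pp.~727--785, 1979.

\bibitem{B02} F.~Bullo, ``Averaging and vibrational control of mechanical systems,'' \emph{SIAM J. Control Optim.}, vol.~41, pp.~542--562, 2002.

\bibitem{MCB03} S.~Mart\'inez, J.~Cort\'es, and F.~Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~1164--1177, 2003.

\bibitem{SD20} R.~Suttner and S.~Dashkovskiy, ``Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme,'' arXiv:2009.14676, 2020.

\bibitem{C92} J.-M.~Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol.~5, pp.~295--312, 1992.

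\end{thebibliography}

\section*{APPENDIX}

Let $v_p=2\sqrt{|a_p|}\sin2\pi\kappa_ps$. Then $v_p$ has mean zero, and $w_{pp}=v_p^2/2$ has mean $|a_p|$ and vanishes at $s=1$. For $\kappa_p\ne\kappa_q$,
$$
v_pv_q'=4\pi\kappa_q\sqrt{|a_pa_q|}\,\big(\sin2\pi(\kappa_p+\kappa_q)s+\sin2\pi(\kappa_p-\kappa_q)s\big),
$$
so $w_{pq}(1)=0$. Since $\int_0^1(1-s)\sin2\pi ks\,ds=1/(2\pi k)$ for every nonzero integer $k$,
\begin{align*}
\int_0^1w_{pq}\,ds&=\int_0^1(1-s)v_pv_q'\,ds\\
&=2\kappa_q\sqrt{|a_pa_q|}\Big(\frac1{\kappa_p+\kappa_q}+\frac1{\kappa_p-\kappa_q}\Big)=4\theta_{pq}\sqrt{|a_pa_q|}.
\end{align*}

\end{document}
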